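\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\sref}[1]{Sec.~\ref{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\gb}{\bar{\gamma}}

\begin{document}

\title{Correlated Equilibria of Selfish Channel State Reporting under Optimal Energy-Efficient Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that maximizes the energy efficiency of its cell depends on Channel State Information (CSI) supplied by users who want as much power as possible. M\'eriaux, Valentin, Lasaulce and Kieffer proved that this reporting game has a unique pure Nash equilibrium for a suboptimal greedy allocation and an outage-based efficiency function. We solve the game when the base station computes a global optimum of its non-convex problem, for any number of users and any common S-shaped efficiency function with zero slope at the origin. We identify one report such that, if larger reports are allowed and the base station resolves ties in favor of uniform power, sending this report is the only correlated equilibrium. For the outage function it lies $3$~dB below the greedy equilibrium. For that function, uniqueness extends to coarse correlated equilibria, also with unequal rates and circuit powers, as long as the equilibrium reports are allowed. A four-user example shows that this last extension fails for some S-shaped functions.
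\end{abstract}

\begin{IEEEkeywords}
Energy Efficiency, Non-Convex Power Allocation, Feedback, Correlated Equilibrium
\end{IEEEkeywords}

\section{Introduction}
Transmit power is a costly resource in a cellular downlink, and a base station can save energy by directing it to the users who turn it into the most bits per Joule. To find these users, it needs their Channel State Information (CSI). This information is measured at the terminals, and a terminal that cares only about its own Signal-to-Noise Ratio (SNR) has a reason to distort it.

M\'eriaux, Valentin, Lasaulce and Kieffer \cite{MVLK} modeled this conflict as a game. Their main result \cite[Prop.~1]{MVLK} is that the game has exactly one pure Nash equilibrium, at which all users send the same report and receive the same power.

This result leaves three questions. First, it concerns a greedy algorithm, and the optimal allocation is listed in \cite{MVLK} as future work. The optimum is harder to analyze: it has no closed form, and a small change in one report can make it jump by excluding some other user. Second, the result concerns one particular efficiency function. Third, its proof covers deterministic reports only. Terminals can randomize, and they can correlate their reports through signals that they all observe. In this paper, we answer the three questions together.

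\subsection{Contributions}
We consider $K\geq2$ users, a power budget $P$, noise variance $\sigma^2$, and reports in an interval $[0,G]$ that extends beyond the equilibrium reports below.
\begin{enumerate}
\item For every S-shaped efficiency function (Definition~\ref{def:S}), we define a threshold SNR $\gb$. Under optimal allocation, with ties resolved in favor of uniform power, the common report $K\sigma^2\gb/P$ is a strict Nash equilibrium and the only correlated equilibrium (Theorem~\ref{th:main}). It is always smaller than the greedy equilibrium report.
\item If $\gb$ is the inflection point of the efficiency function, uniqueness holds even among coarse correlated equilibria. This covers the model of \cite{MVLK} for every $K$. Without the condition, the conclusion can fail (Theorem~\ref{th:cce}).
\item We also prove uniqueness among coarse correlated equilibria for the greedy algorithm itself (Proposition~\ref{pr:greedy}), and for the optimal allocation with outage functions, unequal rates and circuit powers (Proposition~\ref{pr:het}).
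\end{enumerate}
We study the outcome of exact optimization and do not address its computational cost.

\subsection{Paper Structure}
\sref{sec:rel} places our results in the literature and \sref{sec:model} fixes the model. \sref{sec:alloc} collects the properties of optimal allocations that we need. The equilibria are determined in \sref{sec:game}, and \sref{sec:num} evaluates the results for two standard efficiency functions.

\section{Related Work and Novelty}\label{sec:rel}
Our work draws on three fields. The first is energy-efficient power control with the bit-per-Joule utility of Goodman and Mandayam \cite{GM}. With an S-shaped efficiency function $f$, equilibria in this literature are governed by the solution of $\gamma f'(\gamma)=f(\gamma)$ \cite{GM,MCPS}, and so is the equilibrium of \cite{MVLK}. We find that an optimizing base station leads to a different operating point.

The second field is resource allocation with unreliable feedback. Kavitha et al.\ \cite{KAES} study opportunistic scheduling with non-cooperative mobiles. Hong and Garcia \cite{HG} design mechanisms against CSI manipulation in OFDMA networks, and Zhang et al.\ \cite{ZSSC} quantify the effect of misreporting on massive MIMO scheduling. These papers concern rates. The closest work to ours is \cite{MVLK}, and we know of no equilibrium analysis of its game under the optimal allocation.

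The third field is competition for a fixed prize. The greedy algorithm of \cite{MVLK} serves the smallest demands first, much like the first divide-the-dollar game of Brams and Taylor \cite{BT}. Jann and Schottm\"uller \cite{JS} proved that Bertrand competition with identical costs has a unique correlated equilibrium. From that setting we borrow the idea of seeking a profitable deviation at one end of the support. In those games payoffs are explicit, whereas ours are defined by a non-convex program. Two further tools are known. Lemma~\ref{lem:cs} is a monotone comparative statics argument \cite{Top}. The reduction to one exceptional user in Lemma~\ref{lem:sym} is the idea of the half convex function theorem of C\^irtoaje and Baiesu \cite{CB}. We prove the versions that we use.

\section{System Model}\label{sec:model}
\subsection{Wireless Scenario}
As in \cite{MVLK}, a base station serves the users $\K=\{1,\dots,K\}$, $K\geq2$, on orthogonal subbands. User $k$ has channel gain $|h_k|^2>0$, receives power $p_k$, and obtains the SNR $p_k|h_k|^2/\sigma^2$. The base station sees only a report $g_k\in[0,G]$. It therefore works with the \emph{reported SNR} $\gamma_k=p_kg_k/\sigma^2$.

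\subsection{Energy-Efficient Utility of the Cell}
The base station values user $k$ at $Rf(\gamma_k)/p_k$ bit/Joule, where $R$ is the transmission rate and $f$ is the packet success rate. The utility of the cell is the sum of these values.

\begin{definition}\label{def:S}
A continuously differentiable $f:[0,\infty)\to[0,1]$ is \emph{S-shaped} if $f(0)=f'(0)=0$ and, for some $\gamma_0>0$, the derivative $f'$ is strictly increasing on $[0,\gamma_0]$ and strictly decreasing on $[\gamma_0,\infty)$.
\end{definition}

Examples are the outage function $e^{-a/\gamma}$ of \cite{BL,MVLK} and the function $(1-e^{-\gamma})^M$ for packets of $M\geq2$ bits.

In the proofs, we measure power in units of $P/K$, gains in units of $K\sigma^2/P$, and utility in units of $RK/P$. The budget is then $K$, the uniform share is $1$, and $\gamma_k=p_kg_k$. Let
\[
\phi(\gamma)=f(\gamma)/\gamma,\qquad \psi(\gamma)=\gamma f'(\gamma)-f(\gamma),
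\]
with $\phi(0)=0$. The value of a user is the continuous function $v(p,g)=g\phi(pg)$, and
\begin{equation}\label{eq:der}
\frac{\partial v}{\partial g}=f'(pg),\qquad
\frac{\partial v}{\partial p}=\frac{\psi(pg)}{p^2},
\end{equation}
the second identity holding for $p>0$.

Since $f$ is bounded, $f'>0$ on $(0,\infty)$. For $s<t$,
\begin{multline}\label{eq:psi}
\psi(t)-\psi(s)=s\bigl(f'(t)-f'(s)\bigr)\\
+\int_s^t\bigl(f'(t)-f'(u)\bigr)\,du .
\end{multline}
Hence $\psi$ increases strictly from $0$ on $[0,\gamma_0]$ and decreases strictly afterwards. As $\phi'=\psi/\gamma^2$ and $\phi(\gamma)\to0$ at infinity, $\psi$ has a unique positive zero $\gamma_1>\gamma_0$. Thus $\phi$ is strictly increasing on $[0,\gamma_1]$, strictly decreasing afterwards, and strictly concave on $[\gamma_0,\gamma_1]$.

\section{Energy-Efficient Power Allocation}\label{sec:alloc}
\subsection{Optimization Problem}
An allocation $\bp$ is \emph{optimal} for the reports $\bg$ if it solves
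\begin{equation}\label{eq:opt}
\begin{aligned}
&\text{maximize} && U(\bp,\bg)=\textstyle\sum_k v(p_k,g_k)\\
&\text{subject to} && \textstyle\sum_k p_k\leq K,\quad \bp\geq0 .
\end{aligned}
\end{equation}
By continuity and compactness, optima exist, and a limit of optima is optimal for the limit of the reports. We call user $k$ \emph{served} if $p_k>0$, and the budget \emph{saturated} if $\sum_kp_k=K$.

\subsection{Optimality Conditions}
The slope condition in the next lemma appears in \cite{MVLK}. The ordering property relies on global optimality.

\begin{lemma}\label{lem:opt}
Let $\bp$ be optimal for $\bg$.
\begin{enumerate}
\item[(i)] Every $\gamma_k$ is at most $\gamma_1$. If $g_k>0$ and $\gamma_k<\gamma_1$ for some $k$, the budget is saturated.
\item[(ii)] There is $\lambda\geq0$ such that
\begin{equation}\label{eq:kkt}
\psi(\gamma_k)=\lambda p_k^2\quad\text{for all }k,
\end{equation}
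and the budget is saturated if $\lambda>0$.
\item[(iii)] If $g_i<g_j$, then $\gamma_i\leq\gamma_j$, and $j$ is served whenever $i$ is.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from the monotonicity of $\phi$. Power can be moved in both directions between served users, so their slopes in \eqref{eq:der} share a value $\lambda$ (put $\lambda=0$ if nobody is served). Together with (i), this gives (ii).

For (iii), suppose $\gamma_i>\gamma_j$, so that $g_i>0$. Exchanging the two reported SNRs changes the total power by $(\gamma_i-\gamma_j)(1/g_j-1/g_i)<0$ and the utility by $(g_j-g_i)(\phi(\gamma_i)-\phi(\gamma_j))>0$, a contradiction. If $p_i>0=p_j$, handing $p_i$ to $j$ increases the utility by \eqref{eq:der}.
\end{IEEEproof}

Next, a higher report helps a user below the inflection point and hurts it above.

\begin{lemma}\label{lem:cs}
Fix the reports of all users but one. Let this user receive $p$ in an optimum when it reports $g$, and $p'$ in an optimum when it reports $g'>g$.
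\begin{enumerate}
\item[(i)] If $pg'\leq\gamma_0$, then $p'\geq p$.
\item[(ii)] If $pg\geq\gamma_0$, then $p'\leq p$.
\end{enumerate}
In both cases the inequality is strict if $0<p<K$.
\end{lemma}
\begin{IEEEproof}
Adding the two optimality inequalities gives
\[
\int_g^{g'}\bigl(f'(sp')-f'(sp)\bigr)\,ds\geq0 .
\]
The integrand would be negative on $(g,g')$ if $p'<p$ in case (i), or if $p'>p$ in case (ii).

Suppose $p'=p\in(0,K)$. The other users then contribute the same utility in both optima, so the first allocation is optimal for both reports. In either case, the slopes $\psi(pg)/p^2$ and $\psi(pg')/p^2$ are nonnegative and distinct. One of them is positive, so the budget is saturated and a second user is served. The slope of that user must equal both, which is impossible.
\end{IEEEproof}

\subsection{Optimality of the Uniform Allocation}
Suppose that all users report $\gamma$. The base station could depart from the uniform allocation by lowering one reported SNR to $\xi$ and spreading the freed power evenly. Its utility would change by $\gamma\Delta(\gamma,\xi)$, where
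\[
\Delta(\gamma,\xi)=\phi(\xi)+(K-1)\phi\Bigl(\frac{K\gamma-\xi}{K-1}\Bigr)-K\phi(\gamma).
\]
We define the threshold
\begin{equation}\label{eq:gb}
\gb=\min\Bigl\{\gamma\in[\gamma_0,\gamma_1]:\max_{0\leq\xi\leq\gamma_0}\Delta(\gamma,\xi)\leq0\Bigr\}.
\end{equation}
The set is closed and contains $\gamma_1$, so $\gb$ exists. It depends only on $f$ and $K$. We write $\bg^*=(\gb,\dots,\gb)$.

\begin{lemma}\label{lem:sym}
We have $\gb<\gamma_1$. When all users report $\gamma$, the following holds.
\begin{enumerate}
\item[(i)] For $\gamma_0\leq\gamma<\gb$, the uniform allocation is not optimal.
\item[(ii)] For $\gamma=\gb$ it is optimal, and for $\gb<\gamma\leq\gamma_1$ it is the only optimum.
\item[(iii)] If $\gamma=\gb>\gamma_0$, some allocation $(x,z,\dots,z)$ with $x\gb\leq\gamma_0$ and $x+(K-1)z=K$ is also optimal.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from \eqref{eq:gb}. For (ii), let $\bq$ be a non-uniform optimum at $\gamma\in[\gb,\gamma_1]$. It saturates the budget, since otherwise Lemma~\ref{lem:opt}(i) would give $q_i=\gamma_1/\gamma\geq1$ for all $i$. Let $D=\{i:q_i<1\}$, $d_i=1-q_i$ and $d=\sum_{i\in D}d_i>0$. The function
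\[
\Gamma(\theta)=\sum_{j\notin D}\bigl[\phi\bigl(\gamma+\theta(q_j-1)\gamma\bigr)-\phi(\gamma)\bigr]
\]
is concave on $[0,1]$ and vanishes at $0$. Hence $\Gamma(1)\leq\sum_{i\in D}\Gamma(d_i/d)$. Pad the sum defining $\Gamma$ with zeros to $K-1$ terms. Jensen's inequality on $[\gamma,\gamma_1]$ then gives $\Gamma(d_i/d)\leq(K-1)[\phi(\zeta_i)-\phi(\gamma)]$, where $\zeta_i=\gamma+d_i\gamma/(K-1)\leq\gamma_1$. Therefore
\begin{equation}\label{eq:red}
0\leq\sum_{i\in\K}\phi(q_i\gamma)-K\phi(\gamma)\leq\sum_{i\in D}\Delta(\gamma,q_i\gamma).
\end{equation}
Consider one term on the right, with $\xi=q_i\gamma$. If $\xi\geq\gamma_0$, it is negative by strict concavity. If $\xi<\gamma_0$, then for $t\in[\gb,\gamma]$,
\[
\frac{\partial\Delta(t,\xi)}{\partial t}=K\Bigl[\phi'\Bigl(\frac{Kt-\xi}{K-1}\Bigr)-\phi'(t)\Bigr]<0 .
\]
So the term is at most $\Delta(\gb,\xi)\leq0$, and it is negative if $\gamma>\gb$. For $\gamma>\gb$ this contradicts \eqref{eq:red}. For $\gamma=\gb$ it shows that the uniform allocation is as good as $\bq$.

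For (iii), every $\gamma\in[\gamma_0,\gb)$ has some $\xi\leq\gamma_0$ with $\Delta(\gamma,\xi)>0$. Letting $\gamma\uparrow\gb$ gives $\xi\leq\gamma_0$ with $\Delta(\gb,\xi)=0$, and we take $x=\xi/\gb<1$. Then $z>1$ and $z\gb\leq\gamma_1$, so $\gb<\gamma_1$. The last inequality is trivial if $\gb=\gamma_0$.
\end{IEEEproof}

\subsection{Unequal Reports}
The same threshold controls the optimum when the reports differ. On the one hand, a report above $\gb$ keeps a user at or above the inflection point, whatever the others do.

\begin{lemma}\label{lem:high}
Let $\bp$ be optimal for $\bg$, with $g_k\geq\gb$ and $\gamma_k<\gamma_0$. Then $g_k=\gb$, and every user $j$ with $p_j>1$ has $g_j=\gb$.
\end{lemma}
\begin{IEEEproof}
We have $p_k<1$ and the budget is saturated, so $J=\{j:p_j>1\}$ is not empty. Every $j\in J$ has $g_j\geq g_k$. If $p_k=0$, this is Lemma~\ref{lem:opt}(iii). If $p_k>0$, then $\lambda>0$ and \eqref{eq:kkt} gives $\psi(\gamma_j)>\psi(\gamma_k)$. Hence $\gamma_j>\gamma_k$, and Lemma~\ref{lem:opt}(iii) applies again. In particular, $g_k\leq g_j<\gamma_1$.

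Choose $d_j\in(0,p_j-1]$ with $\sum_{j\in J}d_j=1-p_k$. Moving these amounts to user $k$ cannot increase the utility, so
\begin{align*}
v(1,g_k)-v(p_k,g_k)
&\leq\sum_{j\in J}\bigl[v(p_j,g_j)-v(p_j-d_j,g_j)\bigr]\\
&\leq\sum_{j\in J}\bigl[v(1+d_j,g_k)-v(1,g_k)\bigr].
\end{align*}
The second inequality holds because $\psi(pg)/p^2$ decreases strictly in both $p$ and $g$ while $\gamma_0\leq pg\leq\gamma_1$. It is strict if $g_j>g_k$ for some $j\in J$.

Now let all users report $g_k$. Give $p_k$ to user $k$, give $1+d_j$ to each $j\in J$, and give $1$ to the rest. This allocation is at least as good as the uniform one, and strictly better if $g_j>g_k$ for some $j\in J$. Lemma~\ref{lem:sym}(ii) yields both claims.
\end{IEEEproof}

On the other hand, the reported SNRs cannot all lie between $\gamma_0$ and $\gb$ except at $\bg^*$. We need a slightly stronger statement.

\begin{lemma}\label{lem:low}
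Let $\bp$ be optimal for $\bg$, and let $j$ be a user with the largest power. If $\gamma_i\leq\gb$ for all $i$ and $\gamma_i\geq\gamma_0$ for all $i\neq j$, then $\bg=\bg^*$.
\end{lemma}
\begin{IEEEproof}
All users are served. Since $\gb<\gamma_1$, we have $\lambda>0$, the budget is saturated, and $p_j\geq1$. If $\gb=\gamma_0$, then \eqref{eq:kkt} gives $\psi(\gamma_j)\geq\psi(\gamma_0)$. So all reported SNRs equal $\gamma_0$, all powers equal $1$, and $\bg=\bg^*$.

Let $\gb>\gamma_0$, and take $x<1<z$ from Lemma~\ref{lem:sym}(iii). We first note that $f'(x\gb)<f'(\gb)$. This is clear for $x=0$. For $x>0$, the slope condition gives $\phi'(x\gb)=\phi'(z\gb)\in[0,\phi'(\gb))$, and the claim follows from $f'=\phi+\gamma\phi'$. Put
\[
L(\gamma)=v(1,\gamma)-v(x,\gamma),\quad H(\gamma)=v(z,\gamma)-v(1,\gamma).
\]
Then $L(\gb)=(K-1)H(\gb)>0$. The derivative $L'(\gamma)=f'(\gamma)-f'(x\gamma)$ is positive on $(0,\gamma_0]$, and is at least $f'(\gb)-f'(x\gb)>0$ on $[\gamma_0,\gb]$. The derivative $H'(\gamma)=f'(z\gamma)-f'(\gamma)$ is negative on $[\gamma_0,\gb]$.

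Multiply $p_j$ by $x$ and all other powers by $z$. The result is feasible because $p_j\geq1$. Since $v(sp,g)=v(s,pg)/p$, the utility changes by
\[
\sum_{i\neq j}\frac{H(\gamma_i)}{p_i}-\frac{L(\gamma_j)}{p_j}
\geq H(\gb)\sum_{i\neq j}\Bigl(\frac1{p_i}-\frac1{p_j}\Bigr)\geq0 .
\]
Optimality forces equality in both steps. Hence all reported SNRs equal $\gb$ and all powers equal $1$.
\end{IEEEproof}

\section{Selfish Channel State Reporting}\label{sec:game}
\subsection{Definition of the Game}
An \emph{optimal rule} is a Borel map $\bg\mapsto\bp(\bg)$ that selects a solution of \eqref{eq:opt}. One example takes the uniform allocation when it is optimal and the lexicographically largest optimum otherwise.

\begin{definition}
In the channel feedback game, each user $k$ chooses $g_k\in[0,G]$, and its payoff is its true SNR under the allocation $\bp(\bg)$.
\end{definition}

This payoff is a positive multiple of $p_k(\bg)$, so we use $p_k(\bg)$ in its place.

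\begin{definition}
A probability distribution on $[0,G]^K$ is a \emph{correlated equilibrium} \cite{Aum} if
\begin{equation}\label{eq:ce}
\mathbb{E}\bigl[p_k(\delta(g_k),g_{-k})\bigr]\leq\mathbb{E}\bigl[p_k(\bg)\bigr]
\end{equation}
for every $k$ and every Borel map $\delta:[0,G]\to[0,G]$. It is a \emph{coarse correlated equilibrium} \cite{MV} if \eqref{eq:ce} holds for all constant maps $\delta$.
\end{definition}

Every pure or mixed Nash equilibrium is a correlated equilibrium. A pure Nash equilibrium is \emph{strict} if every unilateral deviation lowers the payoff of the deviator.

\subsection{Characterization of the Correlated Equilibrium}
We state the main result in physical units.

\begin{theorem}\label{th:main}
Let $K\geq2$, let $f$ be S-shaped, and let the base station use any optimal rule. Put
\[
g^*=\frac{K\sigma^2\gb}{P},\qquad \bg^*=(g^*,\dots,g^*),
\]
with $\gb$ from \eqref{eq:gb}, and assume $G>g^*$. The uniform allocation is optimal for $\bg^*$.
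\begin{enumerate}
\item[(i)] If the rule selects it at $\bg^*$, then $\bg^*$ is a strict Nash equilibrium and the only correlated equilibrium. User $k$ obtains the SNR $P|h_k|^2/(K\sigma^2)$.
\item[(ii)] If the rule selects another optimum at $\bg^*$, there is no correlated equilibrium.
\end{enumerate}
\end{theorem}

The proof removes reports above $\gb$ by a dominance argument, which confines the play to the set
\[
\Omega=\{\bg:\ \text{for all }k,\ g_k\leq\gb\ \text{or}\ p_k(\bg)=K\}.
\]
Low reports are harder to remove. By raising a low report, a user might trigger a jump of the optimum and lose power. The next lemma shows that the changes are favorable once they are \emph{summed} over the lowest users.

\begin{lemma}\label{lem:cluster}
Let $0\leq\ell<\gb<G$. The following holds for all sufficiently small $\epsilon>0$. Let $\bg\in\Omega$ have $\min_kg_k\geq\ell$, and put $C=\{k:g_k\leq\ell+\epsilon^2\}$. If $\sum_{k\in C}p_k(\bg)>0$, then
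\begin{equation}\label{eq:cluster}
\sum_{k\in C}p_k(\ell+\epsilon,g_{-k})>\sum_{k\in C}p_k(\bg).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose there are counterexamples $\bg^n$ for a sequence $\epsilon_n\to0$. Write $t_n=\ell+\epsilon_n$, $\bp^n=\bp(\bg^n)$ and $\bq^{k,n}=\bp(t_n,g^n_{-k})$. Along a subsequence, the set $C$ is fixed, a fixed user $m$ has the largest reported SNR in $C$ under $\bp^n$, and
\[
\bg^n\to\bg,\qquad\bp^n\to\bp,\qquad\bq^{k,n}\to\bq^k\quad(k\in C).
\]
Then $g_k=\ell$ on $C$, and $\bp$ and all $\bq^k$ are optimal for $\bg$. Put $y=p_m$ and $w_k=q^k_k$. A user that deviates to $t_n$ has the strictly highest report in $C$. So if $\ell>0$, Lemma~\ref{lem:opt}(iii) and the choice of $m$ give
\begin{equation}\label{eq:max}
w_k=\max_{i\in C}q^k_i,\qquad y=\max_{i\in C}p_i .
\end{equation}
We show in three cases that \eqref{eq:cluster} holds for large $n$, which is a contradiction.

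\emph{Case 1: $C=\K$.} It suffices to show $q^{k,n}_k>1$ for each $k$ and large $n$.

Suppose $\ell w_k<\gamma_0$. By Lemma~\ref{lem:opt}(iii), the deviator is served and has the largest reported SNR, which is below $\gamma_0$ for large $n$. So $\lambda>0$, the budget is saturated, and by \eqref{eq:kkt} the deviator has the largest power. Another user with the same power would have the same reported SNR and hence the same report. Thus $q_k^{k,n}>1$.

Suppose $\ell w_k\geq\gamma_0$. Since $0<\ell<\gamma_1$, the optimum $\bq^k$ saturates the budget, and $w_k\geq1$ by \eqref{eq:max}. Equality would make the uniform allocation optimal for the common report $\ell\in[\gamma_0,\gb)$, against Lemma~\ref{lem:sym}(i). So $w_k>1$.

\emph{Case 2: $C\neq\K$ and $\ell y<\gamma_0$.} For large $n$, every $k\in C$ has $t_np^n_k<\gamma_0$. By Lemma~\ref{lem:cs}(i), no member of $C$ loses by deviating. Some member of $C$ is served. By Lemma~\ref{lem:opt}(iii) the users outside $C$ are then served too, so this member has less than $K$ and gains strictly.

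\emph{Case 3: $C\neq\K$ and $\ell y\geq\gamma_0$.} Users outside $C$ report more than $m$ in $\bg^n$. By Lemma~\ref{lem:opt}(iii), in the limit,
\begin{equation}\label{eq:out}
p_jg_j\geq\gamma_0\quad\text{for all }j\notin C .
\end{equation}
Let $\alpha$ be the average of $p_i$ over $C$. It suffices to prove $w_k>\alpha$ for each $k\in C$.

We first show $y>\alpha$. Otherwise, by \eqref{eq:max} and \eqref{eq:out}, all reported SNRs under $\bp$ are at least $\gamma_0$. Then everybody is served in $\bp^n$ for large $n$, so nobody receives $K$, and $\bg^n\in\Omega$ gives $g_i\leq\gb$ for all $i$. A user with the smallest power in $\bp$ has power at most $1$, hence a reported SNR at most $\gb$. By \eqref{eq:kkt}, this is the largest reported SNR. Lemma~\ref{lem:low} now gives $\bg=\bg^*$, which contradicts $\ell<\gb$.

Next, fix $k\in C$. Exchange the coordinates $k$ and $m$ in $(t_n,g^n_{-k})$ and in $\bq^{k,n}$. This gives reports $\hat\bg^n$ and an allocation $\hat\bq^n$ that is optimal for them. The vector $\hat\bg^n-\bg^n$ equals $\epsilon_n+O(\epsilon_n^2)$ in coordinate $m$ and $O(\epsilon_n^2)$ elsewhere. By optimality,
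\[
U(\hat\bq^n,\hat\bg^n)-U(\hat\bq^n,\bg^n)\geq U(\bp^n,\hat\bg^n)-U(\bp^n,\bg^n).
\]
Dividing by $\epsilon_n$ and using \eqref{eq:der}, we obtain in the limit
\begin{equation}\label{eq:rev}
f'(\ell w_k)\geq f'(\ell y).
\end{equation}

If $w_k\geq y$, we are done. Let $w_k<y$, and let $\lambda$ and $\lambda'$ be the multipliers of $\bp$ and $\bq^k$. By \eqref{eq:rev}, $w_k>0$. Using $f'=\phi+\psi/\gamma$ and \eqref{eq:kkt}, inequality \eqref{eq:rev} reads
\[
\phi(\ell w_k)+\lambda'w_k/\ell\geq\phi(\ell y)+\lambda y/\ell .
\]
As $\phi(\ell w_k)<\phi(\ell y)$, this forces $\lambda'>\lambda\geq0$, so $\bq^k$ saturates the budget. Every $j\notin C$ has $q^k_j<p_j$, since otherwise \eqref{eq:out} would give
\[
\lambda'=\frac{\psi(q^k_jg_j)}{(q^k_j)^2}\leq\frac{\psi(p_jg_j)}{p_j^2}=\lambda .
\]
Hence $\sum_{i\in C}q^k_i>\sum_{i\in C}p_i$, and \eqref{eq:max} yields $w_k>\alpha$.
\end{IEEEproof}

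\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The uniform allocation is optimal for $\bg^*$ by Lemma~\ref{lem:sym}(ii). We begin with the equilibrium property. Let user $k$ deviate from $\bg^*$ to $t\neq\gb$, and let $\bq$ be any optimum for the new reports. We claim that $q_k<1$.
\begin{itemize}
\item For $t>\gb$, this is Lemma~\ref{lem:cs}(ii).
\item For $t<\gb$, suppose $q_k\geq1$. By Lemma~\ref{lem:opt}(iii), every $i\neq k$ is served and has $\gamma_i\geq\gamma_k$. One of them has power at most $1$, so $\lambda>0$. If $\gamma_i<\gamma_0$ for some $i\neq k$, then \eqref{eq:kkt} gives $q_i\geq q_k\geq1$ and thus $\gamma_i\geq\gb$, which is absurd. So all users other than $k$ are in the interval where $\phi$ is strictly concave. They have equal reports and equal slopes, hence a common power, which is at most $1$. Lemma~\ref{lem:low} with $j=k$ gives $t=\gb$, a contradiction.
\end{itemize}
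Thus $\bg^*$ is a strict Nash equilibrium in case (i).

In case (ii), some user receives less than $1$ at $\bg^*$. Let it deviate to $t\downarrow\gb$. Every limit of the resulting allocations is optimal for $\bg^*$, saturates the budget, and gives this user the largest power by Lemma~\ref{lem:opt}(iii). That power is at least $1$, so the deviation is profitable for $t$ close to $\gb$.

It remains to show, for every optimal rule, that any correlated equilibrium is concentrated on $\bg^*$. Let user $k$ replace each report $g_k>\gb$ by $(g_k+\gb)/2$. By Lemma~\ref{lem:high}, its reported SNR after the change is at least $\gamma_0$. By Lemma~\ref{lem:cs}(ii), it never loses, and it gains unless it already received $K$. Hence \eqref{eq:ce} gives $\bg\in\Omega$ almost surely.

Let $\ell$ be the essential infimum of $\min_kg_k$, and suppose $\ell<\gb$. Take $\epsilon$ as in Lemma~\ref{lem:cluster}, and consider the map that replaces every report up to $\ell+\epsilon^2$ by $\ell+\epsilon$. Summing \eqref{eq:ce} over the users gives
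\[
\mathbb{E}\sum_{k\in C}\bigl[p_k(\ell+\epsilon,g_{-k})-p_k(\bg)\bigr]\leq0 .
\]
Almost surely, the sum is positive if a member of $C$ is served, and it is nonnegative otherwise. So the members of $C$ almost surely receive nothing. By the definition of $\ell$, some user belongs to $C$ with positive probability. This user can report $G$ whenever it belongs to $C$, and then receives positive power by Lemma~\ref{lem:high}. This contradicts \eqref{eq:ce}.

Hence, almost surely, all reports are at least $\gb$. If some $g_j>\gb$, then $p_j=K$ because $\bg\in\Omega$. Any other user $k$ then has $g_k\geq\gb$ and $\gamma_k=0$, which contradicts Lemma~\ref{lem:high}. So $\bg=\bg^*$ almost surely.
\end{IEEEproof}

Theorem~\ref{th:main} also applies when the gains are random and private. A user that knows its own gain maximizes its conditional expected power, so the law of the reports in a Bayesian Nash equilibrium satisfies \eqref{eq:ce}. In case (i), all users therefore report $g^*$ almost surely, for any joint law of the gains.

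\subsection{Coarse Correlated Equilibria}
We now ask whether uniqueness persists when users compare their payoff only with that of fixed reports.

\begin{theorem}\label{th:cce}
Consider the setting of Theorem~\ref{th:main}(i).
\begin{enumerate}
\item[(i)] If $\gb=\gamma_0$, then $\bg^*$ is the only coarse correlated equilibrium.
\item[(ii)] For $f(\gamma)=e^{-a/\gamma}$ and every $K\geq2$, we have $\gb=\gamma_0$ and $g^*=Ka\sigma^2/(2P)$. Moreover, every optimal rule is uniform at $\bg^*$.
\item[(iii)] For $K=4$, there are an S-shaped $f$ and $G>g^*$ for which other coarse correlated equilibria exist.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Take $t_n\downarrow\gamma_0$ and let $\pi_k=\liminf_np_k(t_n,g_{-k})$. Lemma~\ref{lem:high} gives $p_k(t_n,g_{-k})\geq\gamma_0/t_n$, so $\pi_k\geq1$. If $\pi_k=1$, some optimum $\bq$ for $(\gamma_0,g_{-k})$ has $q_k=1$. Its multiplier is $\psi(\gamma_0)=\max\psi$. So the budget is saturated and, by \eqref{eq:kkt}, no power exceeds $1$. Thus all powers equal $1$, all reported SNRs equal $\gamma_0$, and $g_{-k}=g^*_{-k}$.

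In a coarse correlated equilibrium, Fatou's lemma gives
\[
K\geq\sum_k\mathbb{E}[p_k(\bg)]\geq\sum_k\mathbb{E}[\pi_k]\geq K .
\]
So every $\pi_k$ equals $1$ almost surely, and $\bg=\bg^*$.

(ii) Here $\gamma_0=a/2$, which is also the unique maximizer of $f(\gamma)/\gamma^2$. Hence $\phi(p\gamma_0)\leq p\,\phi(\gamma_0)$, with equality only for $p\in\{0,1\}$. Summing over the users shows that the uniform allocation is the only optimum for the common report $\gamma_0$. Thus $\gb=\gamma_0$.

(iii) Take $G=4$ in normalized units. We construct reports against which $\gb$ earns less than the uniform share. Scaling $f$ does not change the game, so we only require $f$ to be bounded. Choose S-shaped functions $f_n$ with inflection point $1$ such that $f_n'$ converges in $L^1(0,\infty)$ to the indicator of $[1,3]$ and
\[
f_n'(1.71)=1+\tfrac1n,\quad f_n'(1.72)=1,\quad f_n'(3)=1-\tfrac1{n^2}.
\]
Then $\phi_n$ converges uniformly to the function equal to $0$ on $[0,1]$, to $1-1/\gamma$ on $[1,3]$, and to $2/\gamma$ afterwards. For this limit, $\Delta(\gamma,0)=7/(4\gamma)-1>0$ on $[1,7/4)$. The maximizers of $\phi_n$ tend to $3$. So along a subsequence, the thresholds $\gb_n$ converge to a point of $[7/4,3]$.

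For the limit function, we claim that the uniform allocation is the only optimum for any reports $(1.7,s,t,3)$ with $s,t\in[1.7,3]$. In an optimum $p_ig_i\leq3$, so a user of positive value has value $g_i-1/p_i$. Let $S$ be the set of these users. The utility falls short of that of the uniform allocation by
\[
\sum_{i\notin S}g_i+\sum_{i\in S}\frac1{p_i}-4\;\geq\;\sum_{i\notin S}g_i+\frac{|S|^2}{4}-4 .
\]
This is positive if $|S|\leq2$ or $S=\{1,2,3\}$. If $|S|=3$ and $4\in S$, then $p_4\leq1$, and the shortfall is at least $1.7+1/p_4+4/(4-p_4)-4\geq1/30$. If $|S|=4$, it is positive unless $\bp$ is uniform. This proves the claim.

Let $\mathbf{b}=(1.7,1.7,3,3)$. By the claim, all optima under $f_n$ tend to the uniform allocation, both for $\mathbf{b}$ and for the reports obtained when one user $k$ deviates from $\mathbf{b}$ to $\gb_n$. For large $n$, the optimum for $\mathbf{b}$ is therefore saturated, and it is unique by strict concavity.

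Suppose that the deviator receives $p_k\geq1$ in some optimum, with $n$ large. Its reported SNR exceeds $1.72$, so $\lambda\leq c_n:=\psi_n(1.72)$, where $c_n\to1$. At least one user still reports $1.7$. Its reported SNR lies in $(1,1.71)$, so \eqref{eq:psi} and \eqref{eq:kkt} give $p_i^2\geq1+1/(nc_n)$. A user reporting $3$ has either $p_i\geq1$ or a reported SNR in $(1.72,3)$. In both cases $p_i^2\geq1-3/(n^2c_n)$. For large $n$ these powers sum to more than $4$, a contradiction. Fix $f=f_n$ with $n$ large, so that the deviator receives less than $1$ in every optimum.

Let $\nu$ be the uniform distribution on the permutations of $\mathbf{b}$. Under $\nu$, each user has expected power $1$. Let $A(t)$ be the largest power that a user reporting $t$ receives in an optimum when the others report $\gb$. Let $B(t)$ be the expectation of the corresponding largest power when the others follow $\nu$. Both functions are upper semicontinuous, and $B(\gb)<1$. So $B<1$ on an open neighborhood $N$ of $\gb$. The proof of Theorem~\ref{th:main} shows $A(t)<1$ for $t\neq\gb$, so $\max_{[0,G]\setminus N}A<1$.

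Now play $\bg^*$ with probability $1-\epsilon$ and $\nu$ with probability $\epsilon$. Every user has expected power $1$. A fixed report in $N$ earns at most $1$. A fixed report outside $N$ earns at most $(1-\epsilon)\max_{[0,G]\setminus N}A+4\epsilon$, which is below $1$ for small $\epsilon>0$.
\end{IEEEproof}

\subsection{The Greedy Allocation}
In \cite[Algorithm~1]{MVLK}, a report is converted into the demand $\min\{\gamma_1/g_k,K\}$. Demands are met in increasing order while the budget lasts, and tied users share the remainder equally. The result of \cite{MVLK} can be strengthened for this rule as well.

\begin{proposition}\label{pr:greedy}
Let $K\geq2$, let $f$ be S-shaped, and let $G\geq K\sigma^2\gamma_1/P$. Under the greedy rule, the common report $K\sigma^2\gamma_1/P$ is the only coarse correlated equilibrium.
\end{proposition}
\begin{IEEEproof}
This report corresponds to the demand $1$. If the others demand $1$, no demand earns more than $1$, so it is an equilibrium, as shown in \cite{MVLK}.

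A user that demands $1+\epsilon$ always receives between $1-(K-1)\epsilon$ and $1+\epsilon$. It receives $1$ if all others demand $1$. For any other fixed demands and small $\epsilon$, the users served before it take a fixed total below $K-1$ and nobody ties with it, so it receives $1+\epsilon$. Sum \eqref{eq:ce} for this deviation over the users, subtract $K$, and divide by $\epsilon$. By dominated convergence,
\[
\sum_k\Pr[\text{some }i\neq k\text{ does not demand }1]\leq0 .
\]
So all demands equal $1$ almost surely.
\end{IEEEproof}

Since $\gb<\gamma_1$, Theorem~\ref{th:main} shows that this profile is never an equilibrium under an optimal rule.

\subsection{Unequal Rates and Circuit Powers}
Finally, we return to physical units and drop the symmetry between users. Give user $k$ a rate $R_k>0$, an outage threshold $a_k>0$ and a circuit power $c_k\geq0$. The base station maximizes the sum of
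\[
v_k(p_k,g_k)=\frac{R_k}{p_k+c_k}\exp\Bigl(-\frac{a_k\sigma^2}{p_kg_k}\Bigr)
\]
subject to $\sum_kp_k\leq P$, with $v_k=0$ if $p_kg_k=0$. Put
\[
\eta_k(p)=\frac{p}{p+c_k},\qquad m_k(p)=\frac{R_ke^{-1-\eta_k(p)}}{p(p+c_k)} .
\]
Each $m_k$ decreases strictly from $\infty$ to $0$. So there are unique $\lambda^*$ and $\bp^*$ with $m_k(p^*_k)=\lambda^*$ for all $k$ and $\sum_kp_k^*=P$.

\begin{proposition}\label{pr:het}
Let $K\geq2$, and assume that the reports
\[
g_k^*=\frac{a_k\sigma^2}{p_k^*\bigl(1+\eta_k(p_k^*)\bigr)}
\]
lie in $[0,G]$. For every optimal rule, they form a Nash equilibrium, which is the only coarse correlated equilibrium. The resulting allocation is $\bp^*$. Without circuit powers, $p_k^*=P\sqrt{R_k}/\sum_j\sqrt{R_j}$.
\end{proposition}
\begin{IEEEproof}
With $s=a_k\sigma^2/(pg)$, the slope of $v_k$ is
\[
\frac{\partial v_k}{\partial p}=\frac{R_ke^{-s}(s-\eta_k(p))}{p(p+c_k)}\leq m_k(p),
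\]
with equality only for $s=1+\eta_k(p)$. The slope is $0$ if $g=0$. For $g=g_k^*$, we have $v_k(p_k^*,g_k^*)=\lambda^*p_k^*$, and the logarithmic derivative of $v_k/p$ is $(s-1-\eta_k(p))/p>0$ for $p<p_k^*$. Hence $v_k(p,g_k^*)\leq\lambda^*p$ on $[0,p_k^*]$, and the slope is positive on $(0,p_k^*]$.

Let user $k$ report $g_k^*$, and suppose that an optimum has $p_k\leq p_k^*$. The budget is then saturated. If $p_k<p_k^*$, take the difference from the amounts that other users hold in excess of $p_j^*$. This costs less than $\lambda^*(p_k^*-p_k)$, and user $k$ gains at least that much, a contradiction. So $p_k=p_k^*$, and every served user has slope $\lambda^*$. This excludes $p_j>p_j^*$. Hence $\bp=\bp^*$, and the equality case above gives $g_j=g_j^*$ for all $j$.

Thus the report $g_k^*$ always earns at least $p_k^*$, and strictly more unless $g_{-k}=g^*_{-k}$. These guarantees sum to $P$. Therefore no user can exceed $p_k^*$ against $g^*_{-k}$, and \eqref{eq:ce} for the constant deviations $g_k^*$ forces $g_{-k}=g^*_{-k}$ almost surely for every $k$.
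\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
For the outage function, $\gamma_1=a$ and $\gb=a/2$. Take $a=6$, $\sigma^2=5\times10^{-14}$~W and $P=1$~W as in \cite{MVLK}, with $K=10$ users. The equilibrium report is $-115.2$~dB under the greedy rule and $-118.2$~dB under an optimal rule. The utility that the base station computes from these reports falls from $RK^2e^{-1}/P$ to $RK^2e^{-2}/P$. The true utility does not change, since each user receives $0.1$~W in both cases.

For $f(\gamma)=(1-e^{-\gamma})^M$, the inflection point is $\gamma_0=\ln M$. The quantity $\Delta(\gamma_0,0)$, which measures the benefit of excluding one user, has the sign of
\[
(K-1)^2f\Bigl(\frac{K\gamma_0}{K-1}\Bigr)-K^2f(\gamma_0).
\]
For $M=100$ and $K=3$, this equals $4\cdot0.999^{100}-9\cdot0.99^{100}\approx0.32$, so $\gb>\gamma_0$. As $K\to\infty$, $\Delta(\gamma_0,0)$ tends to $f'(\gamma_0)-2\phi(\gamma_0)$. This limit is positive when $M\ln M>2(M-1)$, that is, for $M\geq5$. Hence the case $\gb>\gamma_0$ occurs for ordinary packet lengths. In that case the equilibrium reports leave the base station indifferent between treating all users alike and sacrificing one of them, and the tie-breaking condition of Theorem~\ref{th:main} is needed.

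\section{Conclusion}
We determined how selfish users report their channels to a base station that maximizes the energy efficiency of the cell exactly. For any common S-shaped efficiency function, a large enough range of reports, and ties resolved in favor of uniform power, the game has a single correlated equilibrium. For the outage function it is also the only coarse correlated equilibrium, although this is not true of every S-shaped function.

Under these assumptions, replacing the greedy algorithm by the optimum lowers the reports but leaves the powers uniform. Exact optimization therefore recovers none of the energy efficiency that is lost to selfish CSI. It remains open to characterize all efficiency functions with a unique coarse correlated equilibrium, and to treat quantized reports.

\end{document}
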